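\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\val}{\mathrm{val}}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\bigskip}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Constrained impulse control of Markov processes: linear programming and optimal mixtures of feedback strategies}
\author{Claude}
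\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study impulse control of a c\`adl\`ag strong Markov process on a Borel space, with nonnegative undiscounted total costs and $J$ constraints. We assume that the law of the process in the Skorokhod space is continuous in the initial state, that the jump map is continuous, that the costs are lower semicontinuous and inf-compact in the impulse, and that some feasible strategy has finite cost. Then a mixture of at most $J+1$ feedback strategies is optimal, each of which applies a state-dependent impulse on first entrance to a fixed set. An optimal stationary strategy also exists, and a linear program in occupation measures is solvable and has the same value as the control problem. This extends and strengthens a theorem of Piunovskiy and Zhang on deterministic flows. The continuity assumption on the law is necessary if all such problems are to be solvable after exponential killing and an extra starting state have been added to the process.

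\bigskip

\section{Introduction}

Impulse control without constraints is usually treated by dynamic programming. One solves a quasi-variational inequality and intervenes when the process enters the set where an immediate impulse is optimal. For Feller processes this method goes back to \cite{Robin}; see also \cite{Christensen,PalStet}, and \cite{PPTZ} for deterministic flows. In the stochastic case the verification commonly uses regularity of the value function and a fixed cost for every impulse.

When there are functional constraints, it is often better to optimize over occupation measures. Piunovskiy and Zhang \cite{PZ} did so for a continuous deterministic flow on a Borel space, with a compact set of impulses and nonnegative lower semicontinuous total costs. Their main result, \cite[Thm.4.1]{PZ}, gives an optimal randomized stationary strategy and a solvable linear program with the right value. Its proof reduces the problem to a Markov decision process (MDP) and applies \cite{DHP}. A second linear program for the same model was studied in \cite{PZagg}.

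Later work describes the optimal strategy more closely. By \cite[Thm.2]{PZext}, a mixture of $J+1$ deterministic stationary strategies is optimal in a semicontinuous MDP with $J$ constraints, provided that every strategy with an infinite occupation measure has an infinite cost. This was applied to discounted impulse control of flows in \cite{PZdual}; see \cite{DPR} for related results on absorbing MDPs. For random dynamics, constrained impulse control of pure jump processes was treated in \cite{DP,PZjump}. Linear programs for singular control with budget constraints, under discounted and average criteria, were obtained in \cite{KS}. Problems with a single stopping time and expectation constraints were studied in \cite{AKKK,BY}.

The present paper improves \cite[Thm.4.1]{PZ} in three respects. Throughout, the costs are nonnegative and lower semicontinuous, the jump map is continuous, and a feasible strategy of finite cost exists.

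First, the flow is replaced by any c\`adl\`ag strong Markov process on a Borel space whose law in the Skorokhod space depends continuously on the initial state. This covers continuous flows and all conservative Feller processes. Compactness of the set of impulses is relaxed to inf-compactness of their cost. We need no discounting, transience or fixed cost. As in \cite{PZ}, impulses may be simultaneous or accumulate, and no cost is counted after they accumulate.

Second, the conclusion is stronger. It is optimal to draw one of $J+1$ pairs $(D_k,f_k)$ at time zero, and from then on to apply the impulse $f_k(y)$ whenever the process reaches a point $y\in D_k$. The number $J+1$ cannot be reduced. An optimal stationary strategy and a solution of the linear program are assembled from the same pairs. This is Theorem \ref{t:main}. It does not follow from \cite{PZext}: we make no assumption on infinite occupation measures, and an MDP whose actions are randomized stopping times gives no information about entrance times.

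Third, Theorem \ref{t:nec} shows that the assumption on the dynamics is the right one. Whenever it fails, the exponentially killed process, with one extra starting state, admits an unconstrained problem that satisfies all the other assumptions and has no optimal strategy.

The proof does not use existence theorems for MDPs, but it borrows several ideas. The recursion on sets of cost vectors is modelled on \cite{APS}. Lexicographic optimization was used to reach extreme performance vectors of discounted MDPs in \cite{FS}. Compactness of randomized stopping times is due to \cite{BC,Meyer}, and the conditioning and pasting of control rules follows \cite{ENJ}. The restriction of the linear program to the states from which some cost is unavoidable comes from \cite{DHP,PZ}. The main new step is Proposition \ref{p:feedback}. It attains every lexicographic minimum by entrance times, although the intervention set need not be closed.

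Section \ref{s:problem} describes the problem. Section \ref{s:reform} develops the recursion, the feedback strategies and the linear program. The two theorems are proved in Section \ref{s:main}, and Section \ref{s:concl} concludes. Three lemmas on intervention rules are proved in the appendix.

\section{Problem Statement}\label{s:problem}

Measurability means Borel measurability, and $\II\{\cdot\}$ is the indicator. Spaces of probability measures carry the weak topology. Inequalities between vectors are componentwise, and $|v|:=\sum_{j=0}^Jv_j$ for $v\in[0,\infty]^{J+1}$. The model has the following primitives.
\begin{itemize}
\item The state space $\bX$ and the space of impulses $\bA$ are nonempty Borel spaces. We regard them as Borel subsets of compact metric spaces $\bar\bX$ and $\bar\bA$.
\item $\bW$ is the Polish space of c\`adl\`ag paths $\xi:[0,\infty)\to\bar\bX$ with the Skorokhod $J_1$ topology. The stopped and the shifted path are written $\xi_{\cdot\wedge t}$ and $\xi_{t+\cdot}$. We put $\xi_{0-}:=\xi_0$ and $\tau_D(\xi):=\inf\{t\ge0:\xi_t\in D\}$.
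\item The uncontrolled process is a time-homogeneous strong Markov family $\{P_x\}_{x\in\bX}$ of laws on $\bW$, measurable in $x$. The filtration is the usual augmentation of the natural one. Under $P_x$, almost surely, $\xi_0=x$ and $\xi_t,\xi_{t-}\in\bX$ for all $t$. We write $E_x$ for the expectation and $P_x\Phi:=\int\Phi\,dP_x$.
\item The measurable jump map $l:\bX\times\bA\to\bX$ gives the state after an impulse.
\item The running cost $C^g:\bX\to[0,\infty]^{J+1}$ and the impulse cost $C^I:\bX\times\bA\to[0,\infty]^{J+1}$ are measurable. Their components are indexed by $j=0,\dots,J$, where $J\ge0$.
\end{itemize}
Where necessary, these objects are extended measurably to $\bar\bX$ and $\bar\bA$. The choice of extension plays no role.

The controlled process consists of cycles. A cycle is a triple $b=(\xi,\theta,a)\in\bB:=\bW\times[0,\infty]\times\bA$: the state follows $\xi$ for $\theta$ units of time, and then the impulse $a$ is applied. Its cost and its outcome are
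\[
\bar C(b):=\int_0^\theta C^g(\xi_t)\,dt+\II\{\theta<\infty\}C^I(\xi_\theta,a),
\qquad
L(b):=\begin{cases}l(\xi_\theta,a)&\text{if }\theta<\infty,\\ \Delta&\text{if }\theta=\infty,\end{cases}
\]
where $\Delta\notin\bX$ is a cemetery. The part of $\xi$ after $\theta$ is never observed. It is retained in order to express that the controller cannot see the future.

\begin{definition}\label{d:rule}
Let $Z$ be a Borel space. A probability law $\rho$ of $(\xi,\theta,z)\in\bW\times[0,\infty]\times Z$ is a rule at $x\in\bX$ with marks in $Z$ if
\begin{itemize}
\item[(R1)] $\xi$ has the law $P_x$;
\item[(R2)] on $\{\theta<\infty\}$, the conditional law of $\xi_{\theta+\cdot}$ given $(\xi_{\cdot\wedge\theta},\theta,z)$ is $P_{\xi_\theta}$.
\end{itemize}
If $Z$ is not mentioned, then $Z=\bA$. Expectation under $\rho$ is denoted by $E^\rho$.
\end{definition}

Property (R2) means that
\begin{equation}\label{e:R2}
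\int_{\{\theta<\infty\}}\Psi(\xi_{\cdot\wedge\theta},\theta,z)\,\Phi(\xi_{\theta+\cdot})\,d\rho
=\int_{\{\theta<\infty\}}\Psi(\xi_{\cdot\wedge\theta},\theta,z)\,P_{\xi_\theta}\Phi\,d\rho
\end{equation}
for all measurable $\Psi,\Phi\ge0$. For a probability $\rho$ it is enough to check countably many pairs, namely the indicators of sets from countable generating algebras. The rules at $x$ form a convex set. Suppose the process is realized on any filtered space on which it is strong Markov, $\theta$ is a stopping time, and $z$ is known at time $\theta$. Then the joint law is a rule. Thus randomized stopping times are allowed.

Let $\hat b:=(\xi_{\cdot\wedge\theta},\theta,a)$ be the observed part of a cycle. An $i$-history is $h_i=(x_0,\hat b_1,x_1,\dots,\hat b_i,x_i)$.

\begin{definition}
A strategy $\pi=\{\pi_i\}_{i\ge1}$ is a sequence of stochastic kernels $\pi_i(db|h_{i-1})$ on $\bB$ such that $\pi_i(\cdot|h_{i-1})$ is a rule at $x_{i-1}$ whenever $x_{i-1}\ne\Delta$. It is stationary if $\pi_i(\cdot|h_{i-1})=\tilde\pi(\cdot|x_{i-1})$ for a single kernel $\tilde\pi$.
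\end{definition}

A strategy and an initial state $x$ determine, by the Ionescu-Tulcea theorem, a law $P^\pi_x$ of the cycles $B_i=(\xi^i,\Theta_i,A_i)$ and the states $X_i$. Here $X_0=x$, $X_i=L(B_i)$ if $X_{i-1}\ne\Delta$, and $X_i=\Delta$ otherwise. The performance vector is
\[
\cV(x,\pi):=E^\pi_x\Big[\sum_{i=1}^\infty\II\{X_{i-1}\ne\Delta\}\bar C(B_i)\Big]\in[0,\infty]^{J+1},
\]
and $\cV^n(x,\pi)$ is the same expression with the sum restricted to $i\le n$. Given $x_0\in\bX$ and $d_1,\dots,d_J\in[0,\infty)$, the problem is
\begin{equation}\label{e:problem}
\text{minimize }\cV_0(x_0,\pi)\quad\text{subject to}\quad\cV_j(x_0,\pi)\le d_j,\quad j=1,\dots,J.
\end{equation}
A strategy is feasible if it meets the constraints, and optimal if it also attains the minimum.

\begin{definition}
A stationary strategy $\pi$ is a feedback strategy (for the initial state $x_0$) if there are a measurable set $D\subseteq\bX$ and a measurable map $f:D\to\bA$ such that, $P^\pi_{x_0}$-almost surely, every cycle $B_i=(\xi,\theta,a)$ with $X_{i-1}\neq\Delta$ satisfies
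\begin{equation}\label{e:feedback}
\theta=\tau_D(\xi),\qquad\text{and, if }\theta<\infty,\qquad\xi_\theta\in D\quad\text{and}\quad a=f(\xi_\theta).
\end{equation}
\end{definition}

The mixture of strategies $\pi^0,\dots,\pi^m$ with weights $\alpha_0,\dots,\alpha_m$ draws $k$ with probability $\alpha_k$ and then follows $\pi^k$. It is represented by the strategy $\pi_i=\sum_kq_{i,k}\pi_i^k$, where $q_{i,k}$ is the density of $\alpha_kP_{x_0}^{\pi^k}$ with respect to $\sum_r\alpha_rP^{\pi^r}_{x_0}$ on the $(i-1)$-histories. Its performance vector is $\sum_k\alpha_k\cV(x_0,\pi^k)$.

\begin{condition}\label{c:feas}
Problem (\ref{e:problem}) has a feasible strategy whose cost $\cV_0(x_0,\pi)$ is finite.
\end{condition}

\begin{condition}\label{c:cc}
\begin{itemize}
\item[(a)] If $x_n\to x$ in $\bX$ and $\sup_n|C^I(x_n,a_n)|<\infty$, then $\{a_n\}$ has a limit point in $\bA$.
\item[(b)] The map $l$ is continuous.
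\item[(c)] The map $x\mapsto P_x$ is weakly continuous on $\bX$.
\item[(d)] All components of $C^g$ and $C^I$ are lower semicontinuous.
\end{itemize}
\end{condition}

\begin{remark}\label{r:scope}\upshape
(i) For a jointly continuous flow $\phi$, take $P_x=\delta_{\phi(x,\cdot)}$. Then (c) holds, because $\phi(x_n,\cdot)\to\phi(x,\cdot)$ locally uniformly when $x_n\to x$. Property (R2) is automatic, so a rule is just a distribution of $(\theta,a)$. Part (a) is trivial for compact $\bA$. Hence the model and the assumptions of \cite{PZ} are a special case of ours.

(ii) Part (c) holds for every conservative Feller process, in the $C_0$ sense, on a locally compact separable metric space \cite[Ch.4, Thms.2.5 and 2.7]{EK}. Part (a) holds, for instance, if $\bA=\RR^m$ and $C^I_0(x,a)\ge\|a\|$. An impulse can be forbidden by giving it an infinite cost.

(iii) Discounting is modelled by sending the process, at an independent exponential time $\zeta$, to an isolated absorbing state $\dagger$ with $C^g(\dagger)=0$, $C^I(\dagger,\cdot)=\infty$ and $l(\dagger,\cdot)=\dagger$. Such killing preserves the strong Markov property. It also preserves (c): the killed path is a function of $(\xi,\zeta)$ which is continuous wherever $\zeta>0$ and $\xi_\zeta=\xi_{\zeta-}$, and hence almost surely.

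(iv) If $\inf|C^I|>0$, then under any strategy with a finite performance vector the expected number of impulses is finite, so they do not accumulate.
\end{remark}

\section{Reformulation through cost vectors and as a linear program}\label{s:reform}

Condition \ref{c:cc} is assumed throughout this section. We use the following two classical results.
\begin{itemize}
\item \textit{The Arsenin--Kunugui theorem} \cite[Thm.18.18]{Kechris}. Let $E$ be a Borel space, $E'$ a Polish space, and $M\subseteq E\times E'$ a Borel set whose sections $M_e$ are $\sigma$-compact. Then the projection of $M$ on $E$ is Borel, and there is a Borel map $\psi$ on this projection with $\psi(e)\in M_e$.
\item \textit{The optional section theorem} \cite[Ch.IV, no.84]{DM}. Under the usual conditions, let $O$ be an optional set whose projection on the sample space has positive probability. Then there is a stopping time $\sigma$, finite with positive probability, such that $(\sigma(\omega),\omega)\in O$ whenever $\sigma(\omega)<\infty$.
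\end{itemize}

\subsection{A recursion for sets of cost vectors}

We attach to the first impulse a vector $u$, to be read as a budget for all later costs. Let $\bZ:=\bar\bA\times[0,\infty]^{J+1}$, a compact space.

\begin{definition}\label{d:scheme}
Let $G'\subseteq\bX\times\RR^{J+1}_+$ be closed. A $G'$-scheme at $x$ is a rule $\rho$ at $x$ with marks $(a,u)\in\bZ$ such that, almost surely on $\{\theta<\infty\}$, $a\in\bA$ and $(l(\xi_\theta,a),u)\in G'$. Its value is
\[
\val(\rho):=E^\rho\Big[\int_0^\theta C^g(\xi_t)\,dt+\II\{\theta<\infty\}\big(C^I(\xi_\theta,a)+u\big)\Big].
\]
We denote by $TG'$ the set of $(x,v)\in\bX\times\RR_+^{J+1}$ such that $\val(\rho)\le v$ for some $G'$-scheme $\rho$ at $x$.
\end{definition}

The operator $T$ is monotone, and it maps closed sets to closed sets by Lemma \ref{l:compact}. So
\[
G_0:=\bX\times\RR_+^{J+1},\qquad G_{n+1}:=TG_n
\]
is a decreasing sequence of closed sets. Put $G:=\bigcap_nG_n$, and let $K_n(x)$ and $K(x)$ be the sections of $G_n$ and $G$ at $x$. They may be empty. They are closed, they are stable under adding nonnegative vectors, and they are convex because the schemes at $x$ form a convex set.

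\begin{lemma}\label{l:G}
\begin{itemize}
\item[(a)] $TG=G$.
\item[(b)] The set $\Sigma$ of triples $(x,v,\rho)$, where $(x,v)\in G$ and $\rho$ is a $G$-scheme at $x$ with $\val(\rho)\le v$, is closed. Its section at each $(x,v)\in G$ is nonempty and compact.
\item[(c)] If $\cV^n(x,\pi)$ is finite, it belongs to $K_n(x)$. If $\cV(x,\pi)$ is finite, it belongs to $K(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
By monotonicity $TG\subseteq G_{n+1}$ for all $n$, so $TG\subseteq G$. If $(x,v)\in G$, then for each $n$ there is a $G_n$-scheme at $x$ with value at most $v$. Lemma \ref{l:compact} then gives a $G$-scheme with value at most $v$. This proves (a). Part (b) follows from (a) and the same lemma applied to the constant sequence $G$.

The first claim in (c) is trivial for $n=0$. Assume it for $n$, and let $\cV^{n+1}(x,\pi)$ be finite. Let $u$ be the conditional expected cost of the cycles $2,\dots,n+1$ given the $1$-history. It is a measurable function of the observed part of $B_1$. On $\{\Theta_1<\infty\}$ it is almost surely finite and equals $\cV^n(X_1,\pi')$ for the shifted strategy $\pi'$, so it lies in $K_n(X_1)$. Hence the law of $(\xi^1,\Theta_1,A_1,u)$ is a $G_n$-scheme with value $\cV^{n+1}(x,\pi)$. The second claim follows because $\cV\ge\cV^n$ for all $n$.
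\end{proof}

Taking $\theta=0$ and constant marks in part (a), we obtain
\begin{equation}\label{e:immediate}
u\in K(l(y,a))\ \text{ and }\ |C^I(y,a)|<\infty\quad\Longrightarrow\quad C^I(y,a)+u\in K(y).
\end{equation}

\subsection{Lexicographic minima and feedback strategies}

A basis $\lambda_0,\dots,\lambda_J$ of $\RR^{J+1}$ defines a lexicographic order: $u\prec v$ if $u\ne v$ and the first nonzero number among $\lambda_k\cdot(v-u)$ is positive. This order is total and invariant under translations. If $Y$ is an integrable random vector, then
\begin{equation}\label{e:lex}
Y\preceq0\ \text{a.s.}\quad\Longrightarrow\quad EY\preceq0,\ \text{ with equality only if }Y=0\text{ a.s.}
\end{equation}
To see this, consider the first $k$ for which $\lambda_k\cdot Y$ is not almost surely zero.

\begin{proposition}\label{p:feedback}
Suppose Condition \ref{c:cc} holds, and fix a lexicographic order. Let $S$ be the set of $x\in\bX$ for which $K(x)$ has a least element $w(x)$, and put $w(\Delta):=0$. Then $S$ and $w$ are measurable. There are a measurable set $D\subseteq S$, a measurable map $f:D\to\bA$ and a stationary strategy $\kappa$ with the following properties for every $x\in S$.
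\begin{itemize}
\item[(a)] Almost surely under $\kappa(\cdot|x)$, the relations (\ref{e:feedback}) hold and $L(b)\in S\cup\{\Delta\}$.
\item[(b)] $w(x)=\int_\bB\big(\bar C(b)+w(L(b))\big)\kappa(db|x)$.
\item[(c)] $\cV(x,\kappa)=w(x)$.
\end{itemize}
In particular, $\kappa$ is a feedback strategy for every initial state in $S$.
\end{proposition}

\begin{proof}
We first note that, for $x\in S$,
\begin{equation}\label{e:minimal}
v\in K(x)\ \text{ and }\ v\le w(x)\quad\Longrightarrow\quad v=w(x).
\end{equation}
Indeed, with $r:=w(x)-v\ge0$, both $w(x)-r$ and $w(x)+r$ lie in $K(x)$. So $-r\succeq0$ and $r\succeq0$.

\medskip\noindent\textit{Step 1: measurability.}
The set $\{(y,r,r'):r,r'\in K(y),\ r'\prec r\}$ is Borel, and its sections at $(y,r)$ are $\sigma$-compact. By the Arsenin--Kunugui theorem its projection $N\subseteq G$ is Borel, and there is a measurable map $\psi$ on $N$ with
\[
\psi(y,r)\in K(y),\qquad\psi(y,r)\prec r.
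\]
The Borel set $G\setminus N$ is the graph of $w$ over $S$. By the same theorem, $S$ and $w$ are measurable.

\medskip\noindent\textit{Step 2: the pair $(D,f)$.}
Consider the Borel set
\[
M:=\big\{(y,a)\in S\times\bA:\ C^I(y,a)\le w(y),\ \ w(y)-C^I(y,a)\in K(l(y,a))\big\}.
\]
Its sections are compact. Indeed, let $(y,a_n)\in M$. By Condition \ref{c:cc}(a,d), along a subsequence $a_n\to a\in\bA$ and $C^I(y,a_n)\to c$, where $C^I(y,a)\le c\le w(y)$. Since $G$ is closed and $l$ is continuous, $w(y)-c\in K(l(y,a))$. Adding $c-C^I(y,a)\ge0$ shows that $(y,a)\in M$.

Let $D$ be the projection of $M$ on $\bX$, and let $f$ be a measurable selector of $M$. If $(y,a)\in M$, then by (\ref{e:immediate}) every $u\in K(l(y,a))$ satisfies $u\succeq w(y)-C^I(y,a)$. Consequently,
\begin{equation}\label{e:jump}
l(y,f(y))\in S\quad\text{and}\quad w(y)=C^I(y,f(y))+w(l(y,f(y)))\qquad\text{for all }y\in D.
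\end{equation}

\medskip\noindent\textit{Step 3: minimizing schemes intervene only in $D$.}
For $x\in S$ let $O(x)$ be the section of $\Sigma$ at $(x,w(x))$. Take $\rho\in O(x)$. By Lemma \ref{l:G}(a) and (\ref{e:minimal}), $\val(\rho)=w(x)$. On $\{\theta<\infty\}$ put $r:=C^I(\xi_\theta,a)+u$. This vector is integrable, and $r\in K(\xi_\theta)$ almost surely by (\ref{e:immediate}).

Suppose that the event $\{\theta<\infty,\ (\xi_\theta,r)\in N\}$ has positive probability. Then so does its intersection $H$ with $\{|\psi(\xi_\theta,r)|\le m\}$ for some $m<\infty$. Replace $r$ by $\psi(\xi_\theta,r)$ on $H$. Lemma \ref{l:paste}(b) shows that
\[
w(x)+E^\rho\big[\II_H\,(\psi(\xi_\theta,r)-r)\big]\in K(x).
\]
By (\ref{e:lex}) this vector strictly precedes $w(x)$, which is impossible.

Thus, almost surely on $\{\theta<\infty\}$, we have $\xi_\theta\in S$ and $r=w(\xi_\theta)$. It follows that $(\xi_\theta,a)\in M$, so $\xi_\theta\in D$, and
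\begin{equation}\label{e:stop}
w(x)=E^\rho\Big[\int_0^\theta C^g(\xi_t)\,dt+\II\{\theta<\infty\}w(\xi_\theta)\Big].
\end{equation}

\medskip\noindent\textit{Step 4: the earliest minimizing scheme intervenes at $\tau_D$.}
Let $\rho$ maximize the continuous functional $E^\rho[e^{-\theta}]$ over the compact set $O(x)$. By Step 3, $\tau_D\le\theta$ almost surely. Suppose that $\rho(\tau_D<\theta)>0$, and use the filtration $(\cG_t)$ of Lemma \ref{l:markov}. For some $m<\infty$ the optional set
\[
\{t<\theta,\ \xi_t\in D,\ |w(\xi_t)|\le m\}
\]
has a projection of positive probability. The section theorem gives a stopping time $\sigma$ with $\rho(\sigma<\infty)>0$ such that $\sigma<\theta$, $\xi_\sigma\in D$ and $|w(\xi_\sigma)|\le m$ on $\{\sigma<\infty\}$.

On $\{\sigma<\infty\}$ replace $(\theta,a,u)$ by
\[
\big(\sigma,\ f(\xi_\sigma),\ w(l(\xi_\sigma,f(\xi_\sigma)))\big),
\]
and let $\rho'$ be the resulting law. The new intervention time is $\sigma\wedge\theta$. Where it is finite, the new marks are $\cG_{\sigma\wedge\theta}$-measurable. So $\rho'$ is a rule by Lemma \ref{l:markov}, and it is a $G$-scheme by (\ref{e:jump}). Let $\Xi$ be the cost after $\sigma$, as defined in Lemma \ref{l:paste}(a). By (\ref{e:jump}),
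\[
\val(\rho')=w(x)+E^\rho\Big[\II\{\sigma<\infty\}\big(w(\xi_\sigma)-E^\rho[\Xi|\cG_\sigma]\big)\Big].
\]
This vector is finite and hence belongs to $K(x)$. Lemma \ref{l:paste}(a) gives $w(\xi_\sigma)\preceq E^\rho[\Xi|\cG_\sigma]$ on $\{\sigma<\infty\}$, so $\val(\rho')\preceq w(x)$ by (\ref{e:lex}). Therefore $\val(\rho')=w(x)$ and $\rho'\in O(x)$. But $E^{\rho'}[e^{-\theta}]>E^\rho[e^{-\theta}]$, a contradiction. Hence $\theta=\tau_D$ almost surely.

\medskip\noindent\textit{Step 5: the strategy.}
The set $\{(x,\rho):x\in S,\ \rho\in O(x)\}$ is Borel and has compact sections. Applying the Arsenin--Kunugui theorem to its intersections with the sets $\{E^\rho[e^{-\theta}]\ge c\}$, we see that the maximum in Step 4 is measurable in $x$. One more application gives a measurable choice $x\mapsto\rho_x$ of a maximizer.

Fix $a^\circ\in\bA$. For $x\in S$ let $\kappa(\cdot|x)$ be the law of $(\xi,\theta,f(\xi_\theta))$ under $\rho_x$, with $a^\circ$ in place of $f(\xi_\theta)$ where the latter is undefined. For $x\notin S$ let $\kappa(\cdot|x):=P_x\times\delta_\infty\times\delta_{a^\circ}$. These laws are rules. Part (a) follows from Steps 3 and 4 and (\ref{e:jump}). Part (b) follows from (\ref{e:jump}) and (\ref{e:stop}).

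Iterating (b) gives $\cV^n(x,\kappa)+E^\kappa_x[w(X_n)]=w(x)$. All components of $w$ are nonnegative, so $\cV(x,\kappa)\le w(x)$. Now (c) follows from Lemma \ref{l:G}(c) and (\ref{e:minimal}).
\end{proof}

Fix a lexicographic order with $\lambda_0=(1,\dots,1)$, and let $\kappa^\circ$ be the corresponding strategy. For this order every nonempty $K(x)$ has a least element, because the minimizers of $|v|$ form a nonempty compact set. By Lemma \ref{l:G}(c), $\kappa^\circ$ minimizes $|\cV(x,\cdot)|$ for all $x$ at once. In particular,
\[
V:=\{x\in\bX:\ 0\notin K(x)\}=\{x\in\bX:\ \inf_\pi|\cV(x,\pi)|>0\}.
\]
This open set is the counterpart of the set $V$ in \cite{PZ}.

Now take any lexicographic order with $S\ne\emptyset$. Then $v\succeq0$ for all $v\ge0$, since $w(x)+v\in K(x)$ for $x\in S$. Hence $\bX\setminus V=\{x\in S:w(x)=0\}$, and Proposition \ref{p:feedback}(a,b) gives
\begin{equation}\label{e:zero}
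\bar C(b)=0\quad\text{and}\quad L(b)\notin V\qquad\kappa(db|x)\text{-a.s., for every }x\in\bX\setminus V.
\end{equation}
This applies to $\kappa^\circ$ as well: if its set $S$ is empty, then $V=\bX$ and there is nothing to check.

\subsection{The linear program}

Let $\bB_V:=\{b\in\bB:\xi_0\in V\}$. For a measure $\mu$ on $\bB_V$, let $\hat\mu(\Gamma):=\mu(\xi_0\in\Gamma)$ be its marginal on $V$. The occupation measure of a strategy $\pi$ on $\bB_V$ is
\[
\mu^\pi(\cdot):=E^\pi_{x_0}\Big[\sum_{i=1}^\infty\II\{X_{i-1}\in V,\ B_i\in\cdot\}\Big].
\]
Consider the following program in measures $\mu$ on $\bB_V$ whose marginal $\hat\mu$ is $\sigma$-finite:
\begin{equation}\label{e:LP}
\begin{aligned}
\text{minimize}\quad&\int\bar C_0\,d\mu\\
\text{subject to}\quad&\hat\mu(\Gamma)=\delta_{x_0}(\Gamma)+\mu(L\in\Gamma)\quad\text{for all measurable }\Gamma\subseteq V;\\
&\mu(\xi\in\cdot)=\int_VP_x(\cdot)\,\hat\mu(dx);\\
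&\text{(\ref{e:R2}) holds with $\mu$ in place of $\rho$, for all measurable }\Psi,\Phi\ge0;\\
&\int\bar C_j\,d\mu\le d_j,\quad j=1,\dots,J.
\end{aligned}
\end{equation}

We call a strategy \textit{costless outside $V$} if, almost surely, $\bar C(B_i)=0$ and $X_i\notin V$ whenever $X_{i-1}\in\bX\setminus V$. The next proposition adapts arguments of \cite{DHP,PZ}.

\begin{proposition}\label{p:LP}
Suppose Condition \ref{c:cc} holds.
\begin{itemize}
\item[(a)] Let $\pi$ be feasible and costless outside $V$, with $\cV_0(x_0,\pi)<\infty$. Then $\mu^\pi$ is feasible in (\ref{e:LP}), and $\int\bar C\,d\mu^\pi=\cV(x_0,\pi)$.
\item[(b)] Let $\mu$ be feasible in (\ref{e:LP}). Then there is a stationary strategy $\tilde\pi$ such that
\begin{equation}\label{e:disint}
\mu(db)=\int_V\tilde\pi(db|x)\,\hat\mu(dx),\qquad\tilde\pi(\cdot|x)=\kappa^\circ(\cdot|x)\ \text{ for }x\in\bX\setminus V.
\end{equation}
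Every such strategy satisfies $\cV(x_0,\tilde\pi)\le\int\bar C\,d\mu$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $m_n(x):=\inf\{|v|:v\in K_n(x)\}$, with $\inf\emptyset=\infty$ and $m_n(\Delta):=0$. The sets $G_n$ are closed and decreasing. So the functions $m_n$ are lower semicontinuous, they increase with $n$, and $V=\bigcup_n\{m_n>1/n\}$. By Lemma \ref{l:G}(c), applied to the strategy shifted by $i$ cycles,
\[
E^\pi_{x_0}[m_n(X_i)]\le E^\pi_{x_0}\Big[\sum_{k=i+1}^{i+n}\II\{X_{k-1}\ne\Delta\}|\bar C(B_k)|\Big].
\]
Summing over $i\ge0$ gives $\int m_n\,d\hat\mu^\pi\le n|\cV(x_0,\pi)|<\infty$. Hence $\hat\mu^\pi$ is $\sigma$-finite.

The first constraint holds because the sequence $(X_i)$ never returns to $V$ after leaving it. The second and third constraints follow by integrating (R1) and (R2) over the histories with $x_{i-1}\in V$ and summing over $i$. Cycles that start outside $V$ cost nothing, so $\int\bar C\,d\mu^\pi=\cV(x_0,\pi)$.

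(b) Since $\hat\mu$ is $\sigma$-finite, $\mu$ has a disintegration $\varphi(db|x)$ with respect to $\xi_0$. Multiply the test functions in the second and third constraints by $\II\{\xi_0\in\Gamma\}$, where $\hat\mu(\Gamma)<\infty$. It follows that each of the countably many identities expressing (R1) and (R2) holds for $\varphi(\cdot|x)$, for $\hat\mu$-almost all $x$. So $\varphi(\cdot|x)$ is a rule at $x$ outside a Borel $\hat\mu$-null set. Using $\kappa^\circ$ on that set and on $\bX\setminus V$, we obtain (\ref{e:disint}).

Let $\tilde\pi$ satisfy (\ref{e:disint}), and put $\nu_n(\Gamma):=\sum_{i=0}^nP^{\tilde\pi}_{x_0}(X_i\in\Gamma)$ for $\Gamma\subseteq V$. Then $\nu_0\le\hat\mu$. If $\nu_n\le\hat\mu$, then by (\ref{e:zero})
\[
\nu_{n+1}(\Gamma)=\delta_{x_0}(\Gamma)+\int_V\tilde\pi(L\in\Gamma|x)\,\nu_n(dx)\le\delta_{x_0}(\Gamma)+\mu(L\in\Gamma)=\hat\mu(\Gamma).
\]
Hence $\mu^{\tilde\pi}\le\mu$. Using (\ref{e:zero}) again, $\cV(x_0,\tilde\pi)=\int\bar C\,d\mu^{\tilde\pi}\le\int\bar C\,d\mu$.
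\end{proof}

\begin{remark}\label{r:LPflow}\upshape
For a flow, the second constraint in (\ref{e:LP}) says that $\xi=\phi(\xi_0,\cdot)$ almost everywhere, and the third is then automatic. What remains is the program in measures on $V\times[0,\infty]\times\bA$ that appears in \cite[Thm.4.1]{PZ}. In this case the $\sigma$-finiteness of $\hat\mu$ is no restriction on measures with finite costs. Indeed, $m_{n+1}(\xi_0)\le|\bar C(b)|+m_n(L(b))$ along the flow, and $m_n$ vanishes outside $V$. So the first constraint gives $\int m_n\,d\hat\mu\le n\int|\bar C|\,d\mu$ by induction.
\end{remark}

\section{Optimality results}\label{s:main}

\subsection{Existence and form of optimal strategies}

By Remarks \ref{r:scope}(i) and \ref{r:LPflow}, parts (b) and (c) of the next theorem contain \cite[Thm.4.1]{PZ}.

\begin{theorem}\label{t:main}
Suppose Conditions \ref{c:feas} and \ref{c:cc} hold.
\begin{itemize}
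\item[(a)] There are feedback strategies $\kappa_0,\dots,\kappa_J$, not necessarily distinct, some mixture of which is optimal for problem (\ref{e:problem}). Moreover, for every strategy $\pi$ with finite $\cV(x_0,\pi)$, some mixture $\pi'$ of $J+1$ feedback strategies satisfies $\cV(x_0,\pi')\le\cV(x_0,\pi)$.
\item[(b)] The program (\ref{e:LP}) is solvable and has the same optimal value as problem (\ref{e:problem}). There are measurable functions $p_k:V\to[0,1]$ with $\sum_{k=0}^Jp_k=1$ such that the stationary strategy
\[
\tilde\pi(\cdot|x):=\sum_{k=0}^Jp_k(x)\kappa_k(\cdot|x)\ \ (x\in V),\qquad\tilde\pi(\cdot|x):=\kappa^\circ(\cdot|x)\ \ (x\in\bX\setminus V)
\]
is optimal. Its occupation measure solves (\ref{e:LP}).
\item[(c)] Every solution of (\ref{e:LP}) yields an optimal stationary strategy through (\ref{e:disint}). A strategy is optimal if its occupation measure solves (\ref{e:LP}) and its cycles starting in $\bX\setminus V$ almost surely cost nothing.
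\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $K:=K(x_0)$. It is nonempty by Condition \ref{c:feas} and Lemma \ref{l:G}(c).

We first show that every extreme point $e$ of $K$ is its least element in some lexicographic order. Suppose orthonormal vectors $\lambda_0,\dots,\lambda_{m-1}$ have been chosen, where $0\le m\le J$, and let
\[
H_m:=\{v:\ \lambda_k\cdot(v-e)=0\text{ for all }k<m\}.
\]
This affine space has positive dimension. Being extreme, $e$ is not an interior point of $K\cap H_m$ relative to $H_m$. So there is a unit vector $\lambda_m$ parallel to $H_m$ such that $\lambda_m\cdot(v-e)\ge0$ on $K\cap H_m$. The basis obtained in this way has the required property. By Proposition \ref{p:feedback} and (\ref{e:zero}), $e=\cV(x_0,\kappa)$ for a feedback strategy $\kappa$ that is costless outside $V$.

Next take $v\in K$, and let $v^*$ minimize $|\cdot|$ over the compact set $\{v'\in K:v'\le v\}$. In a closed convex subset of $\RR^{J+1}$ without lines, every point is a convex combination of extreme points plus a recession vector \cite[Thm.18.5]{Rock}. The recession vectors of $K$ are nonnegative. By its minimality, $v^*$ is therefore itself a convex combination of extreme points. It is also a boundary point of $K$, so the extreme points with positive weight lie in a supporting hyperplane at $v^*$. Carath\'eodory's theorem in this $J$-dimensional hyperplane leaves at most $J+1$ of them. Hence $v^*\le v$ is the performance vector of a mixture of $J+1$ feedback strategies, each costless outside $V$.

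Taking $v=\cV(x_0,\pi)$ proves the second assertion of (a). For the first, let $v$ minimize $v_0$ over $\{v\in K:v_j\le d_j,\ j=1,\dots,J\}$. The minimum exists, since this set is nonempty and the sublevel sets of $v_0$ in it are compact. By Lemma \ref{l:G}(c), no feasible strategy costs less than $v_0$. So the mixture associated with $v$ is optimal.

(b) Let $\pi^*$ be this mixture, with components $\kappa_k$ and weights $\alpha_k$. By Proposition \ref{p:LP}(a), the measure $\mu^*:=\mu^{\pi^*}=\sum_k\alpha_k\mu^{\kappa_k}$ is feasible in (\ref{e:LP}), and its objective is the optimal value of (\ref{e:problem}). By Proposition \ref{p:LP}(b), no feasible measure has a smaller objective. So $\mu^*$ solves (\ref{e:LP}), and the two values agree.

Choose nonnegative versions of the densities $p_k:=d(\alpha_k\hat\mu^{\kappa_k})/d\hat\mu^*$ that sum to one everywhere on $V$. Each $\kappa_k$ is stationary, so $\mu^{\kappa_k}=\int_V\kappa_k(\cdot|x)\hat\mu^{\kappa_k}(dx)$. Thus $\tilde\pi$ satisfies (\ref{e:disint}) with $\mu=\mu^*$, and it is optimal by Proposition \ref{p:LP}(b). It is costless outside $V$, so its occupation measure solves (\ref{e:LP}) by Proposition \ref{p:LP}(a).

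(c) The first assertion follows from (b) and Proposition \ref{p:LP}(b). For the second, such a strategy $\pi$ has $\cV(x_0,\pi)=\int\bar C\,d\mu^\pi$.
\end{proof}

\begin{remark}\upshape
The number $J+1$ is attained. Let $\bX=\{s,\dagger\}$ with constant paths, $x_0=s$, $\bA=\{0,\dots,J\}$ and $l\equiv\dagger$. Let $C^g_0(s)=1$ and $C^I_j(s,a)=\II\{a=j\}$, let all other costs vanish, and take $d_j=1/(J+1)$. An optimal strategy must intervene at once with a uniformly distributed impulse. A feedback strategy uses at most one impulse at $s$.
\end{remark}

\subsection{Necessity of the continuity assumption}

Let $\{P_x\}$ be any strong Markov family as in Section \ref{s:problem}, with no continuity assumed. Add two isolated absorbing states to form $\bX^+:=\bX\cup\{s,\dagger\}$. Let $\{P^+_x\}$ be the family on $\bX^+$ under which the process started in $\bX$ is sent to $\dagger$ at an independent exponential time of mean one.

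\begin{theorem}\label{t:nec}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The map $x\mapsto P_x$ is weakly continuous on $\bX$.
\item[(ii)] Every problem (\ref{e:problem}) for $\{P_x^+\}$ that satisfies Conditions \ref{c:feas} and \ref{c:cc}(a,b,d) has an optimal strategy.
\item[(iii)] Every such problem with $J=0$, compact $\bA$ and bounded cost functions has an optimal strategy.
\end{itemize}
\end{theorem}

The relation between continuity of laws and Feller-type properties is studied in \cite{GH} for locally compact spaces and in \cite[Sect.5]{FoSt} under additional assumptions. The approximation by resolvents on compact sets in Step 3 below also appears in \cite{FoSt}.

\medskip
\begin{proof}
By Remark \ref{r:scope}(iii) and Theorem \ref{t:main}, (i) implies (ii), and (ii) trivially implies (iii). Assume (iii).

\medskip\noindent\textit{Step 1: stopping values are lower semicontinuous.}
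Let $g,h\ge0$ be bounded and lower semicontinuous on $\bX$, and zero at $\dagger$. For $y\in\bX$ put
\[
v(y):=\inf_\rho E^\rho\Big[\int_0^\theta g(\xi_t)\,dt+\II\{\theta<\infty\}h(\xi_\theta)\Big],
\]
where $\rho$ runs over the rules at $y$ for $\{P_x^+\}$. Suppose that $y_n\to y$ in $\bX$ and $v(y_n)\to c<v(y)$. Take $J=0$, $x_0=s$, $\bA=\{0\}\cup\{1/n:n\ge1\}$, and
\[
C^g(s)=1,\quad l(s,1/n)=y_n,\quad l(s,0)=y,\quad C^I(s,1/n)=|v(y_n)-c|+1/n,\quad C^I(s,0)=0.
\]
On $\bX\cup\{\dagger\}$ let $C^g=g$, $C^I(\cdot,a)=h$ and $l\equiv\dagger$. This problem is of the kind described in (iii). We have $C^I(s,a)+v(l(s,a))>c$ for every $a$, so every strategy costs more than $c$. On the other hand, applying the impulse $1/n$ at once and then a nearly optimal rule gives costs that tend to $c$. This contradicts (iii), so $v$ is lower semicontinuous.

\medskip\noindent\textit{Step 2: two consequences.}
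Let $U_\alpha g(y):=E_y\int_0^\infty e^{-\alpha t}g(\xi_t)\,dt$. By (R1) and (R2), the cost of a rule in Step 1 equals
\[
U_1g(y)+E^\rho\big[\II\{\theta<\infty,\ \xi_\theta\in\bX\}\,(h-U_1g)(\xi_\theta)\big].
\]
Take $g\equiv1$ on $\bX$ and $h=\II_{\bX\setminus F}$, where $F$ is closed in $\bX$. The cost is then $1-\rho(\theta<\infty,\ \xi_\theta\in F)$, which is smallest for $\theta=\tau_F$. Thus $v(y)=1-E_y[e^{-\tau_F}]$, and
\begin{equation}\label{e:usc}
y\mapsto E_y[e^{-\tau_F}]\quad\text{is upper semicontinuous for every closed }F\subseteq\bX.
\end{equation}

Now take $h\equiv1$ on $\bX$ and a continuous $g$ with $0\le g\le1$. Then $v=U_1g$. Applying this also to $1-g$, we see that $U_1g$ is continuous. Since $U_\alpha=\sum_{k\ge0}(\beta-\alpha)^kU_\beta^{k+1}$ for $0<\alpha<2\beta$, with uniform convergence, every $U_\alpha$ maps $C_b(\bX)$ into itself. By the Markov property, $E_y\prod_{i=1}^m\int_0^\infty e^{-\alpha_it}g_i(\xi_t)\,dt$ is the sum, over all orderings of the indices, of terms of the form
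\[
U_{\alpha_1+\dots+\alpha_m}\big(g_1U_{\alpha_2+\dots+\alpha_m}(g_2\cdots U_{\alpha_m}g_m)\big)(y).
\]
So $y\mapsto P_y\Phi$ is continuous for every $\Phi$ in the class $\cC$ defined in the appendix. This class consists of bounded continuous functions and determines measures. It therefore remains to prove that $\{P_{y_n}\}$ is tight whenever $y_n\to y$ in $\bX$.

\medskip\noindent\textit{Step 3: tightness.}
The space $\bar\bX$ is compact. By Aldous' criterion \cite[Thms.16.10 and 16.11]{Kall}, it suffices to show that the distance between $\xi_{\sigma_n}$ and $\xi_{\sigma_n+\delta_n}$ tends to zero in $P_{y_n}$-probability, for all stopping times $\sigma_n$ bounded by a constant $t_0$ and all numbers $\delta_n\to0$ in $(0,1]$. Let $(\mathcal F_t)$ be the natural filtration. We claim that, for each $g\in C(\bar\bX)$,
\begin{equation}\label{e:aldous}
E_{y_n}\Big|E_{y_n}[g(\xi_{\sigma_n+\delta_n})|\mathcal F_{\sigma_n}]-g(\xi_{\sigma_n})\Big|\to0.
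\end{equation}
Applied to $g$ and $g^2$, this gives $E_{y_n}[(g(\xi_{\sigma_n+\delta_n})-g(\xi_{\sigma_n}))^2]\to0$. Using countably many $g$ that separate the points of $\bar\bX$, we then obtain the criterion.

To prove (\ref{e:aldous}), assume $|g|\le1$ and fix $\varepsilon>0$. By inner regularity there is a compact subset of $\bW$, of $P_y$-measure at least $1-\varepsilon/2$, whose paths have all values and left limits in $\bX$. Choose $t_1$ with $e^{-t_1}\le\varepsilon/2$, and let $\Gamma$ be the closure in $\bar\bX$ of the set of values these paths take on $[0,t_1]$. By (\ref{e:skor}), $\Gamma$ is a compact subset of $\bX$. Moreover, $E_y[e^{-\tau_{\bX\setminus\Gamma}}]\le\varepsilon$.

As $k\to\infty$, the continuous functions $kU_kg$ converge to $g$ pointwise and boundedly, hence weakly in $C(\Gamma)$. By Mazur's theorem, some finite convex combination $g'$ of them satisfies $|g'-g|<\varepsilon$ on $\Gamma$. We have $|g'|\le1$ on $\bX$. The identity
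\[
E_z[U_kg(\xi_\delta)]-U_kg(z)=E_z\int_0^\delta(kU_kg-g)(\xi_t)\,dt
\]
shows that $|E_z[g'(\xi_\delta)]-g'(z)|\le c'\delta$ for all $z\in\bX$, with a constant $c'$.

The set $F:=\{z\in\bX:|g'(z)-g(z)|\ge\varepsilon\}$ is closed and disjoint from $\Gamma$. By (\ref{e:usc}),
\[
\limsup_nP_{y_n}(\tau_F\le t_0+1)\le e^{t_0+1}\varepsilon.
\]
Replace $g$ by $g'$ in both terms of (\ref{e:aldous}) and use the strong Markov property. The upper limit of the left-hand side is then seen to be at most $2\varepsilon+4e^{t_0+1}\varepsilon$. As $\varepsilon$ was arbitrary, (\ref{e:aldous}) follows.
\end{proof}

\begin{remark}\upshape
Joint weak continuity of the transition function in $(x,t)$ cannot replace Condition \ref{c:cc}(c). Let $\bX=\{0\}\cup\{1/n:n\ge1\}\cup F\subset\RR$, where $F=\{2,3,\dots\}$. The state $0$ is absorbing. The process jumps from $1/n$ to $n+1$ at rate $1$, and back at rate $n$. Since $P_{1/n}(\xi_t\ne1/n)\le1/(n+1)$ for all $t$, the transition function is jointly continuous. However, $E_{1/n}[e^{-\tau_F}]=1/2$ and $E_0[e^{-\tau_F}]=0$. So (\ref{e:usc}) fails, and Step 1 produces a problem without an optimal strategy.
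\end{remark}

\section{Conclusion}\label{s:concl}

Under Conditions \ref{c:feas} and \ref{c:cc}, the linear programming method of \cite{PZ} remains valid for Markov processes with random dynamics. One random choice among $J+1$ feedback strategies at time zero is enough for optimality. The bound $J+1$ is sharp, and continuity of the law in the initial state is necessary in the sense of Theorem \ref{t:nec}.

Nonnegativity of the costs is used in an essential way, both in the compactness argument and in the last step of Proposition \ref{p:feedback}. Costs of both signs, and continuation of the process after an accumulation of impulses, are not covered here.

\appendix
\section{Properties of intervention rules}

We use the following property of the Skorokhod topology \cite[Ch.3, Prop.6.5]{EK}:
\begin{equation}\label{e:skor}
\text{if }\xi^n\to\xi\text{ in }\bW\text{ and }t_n\to t<\infty,\text{ then every limit point of }\xi^n_{t_n}\text{ is }\xi_t\text{ or }\xi_{t-}.
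\end{equation}
Let $\cC$ be the algebra of functions on $\bW$ generated by the constants and by the functions $\xi\mapsto\int_0^\infty e^{-\alpha t}g(\xi_t)\,dt$, where $\alpha>0$ and $g\in C(\bar\bX)$. Its members are bounded. They are continuous under convergence of paths at almost every time, and hence on $\bW$. By uniqueness of Laplace transforms and right continuity, a countable subfamily separates the points of $\bW$. So $\cC$ generates the Borel $\sigma$-algebra and determines finite measures.

Condition \ref{c:cc} is assumed in the three lemmas below. The first two use no result of Section \ref{s:reform}, and the third uses only Lemma \ref{l:G}.

\begin{lemma}\label{l:markov}
Let $\rho$ be a rule with marks in $Z$. Let $\cG^0_t$ be generated by $\xi_s$ and the events $\{\theta\le s,\ z\in\Gamma\}$, for $s\le t$ and measurable $\Gamma\subseteq Z$. Let $(\cG_t)$ be the usual augmentation of $(\cG^0_t)$ under $\rho$. Then, for each $(\cG_t)$-stopping time $\sigma$, the conditional law of $\xi_{\sigma+\cdot}$ given $\cG_\sigma$ is $P_{\xi_\sigma}$ on $\{\sigma<\infty\}$.
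\end{lemma}

\begin{proof}
Fix $t$ and $\Phi\in\cC$, and consider the identity
\[
E^\rho[\II_H\,\Phi(\xi_{t+\cdot})]=E^\rho[\II_H\,P_{\xi_t}\Phi].
\]
It holds for $H\in\sigma(\xi_r:r\le t)$ by (R1). It also holds for the intersection of such an event with $\{\theta\le s,\ z\in\Gamma\}$, where $s\le t$. To see this, condition on $(\xi_{\cdot\wedge\theta},\theta,z)$, use (R2), and apply the Markov property of $P_{\xi_\theta}$ at the time $t-\theta$. These events form a $\pi$-system that generates $\cG_t^0$, so the identity holds on $\cG^0_t$.

Put $\sigma_n:=(\lfloor2^n\sigma\rfloor+1)2^{-n}$, and let $H\in\cG_\sigma$ with $H\subseteq\{\sigma<\infty\}$. Each event $H\cap\{\sigma_n=t\}$ belongs to $\cG_t^0$ up to a null set. Hence
\[
E^\rho[\II_H\,\Phi(\xi_{\sigma_n+\cdot})]=E^\rho[\II_H\,P_{\xi_{\sigma_n}}\Phi].
\]
Let $n\to\infty$, using right continuity of the paths and Condition \ref{c:cc}(c).
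\end{proof}

\begin{lemma}\label{l:compact}
Let $G'_n$ be a decreasing sequence of closed subsets of $\bX\times\RR_+^{J+1}$ with intersection $G'$. Let $(x_n,v_n)\to(x,v)$ in $\bX\times\RR^{J+1}_+$, and let $\rho_n$ be a $G_n'$-scheme at $x_n$ with $\val(\rho_n)\le v_n$. Then a subsequence of $\{\rho_n\}$ converges weakly to a $G'$-scheme $\rho$ at $x$ with $\val(\rho)\le v$.
\end{lemma}

\begin{proof}
Adjoin the coordinate $y:=\xi_\theta\in\bar\bX$, with a fixed value when $\theta=\infty$. The laws $P_{x_n}$ converge, and all the other coordinates range over compact spaces. So the joint laws are tight. Passing to a subsequence and using Skorokhod's representation theorem, we may assume that
\[
(\xi^n,\theta_n,z_n,y_n)\to(\xi,\theta,z,y)\quad\text{a.s.},
\]
where $z_n=(a_n,u_n)$ and $z=(a,u)$. Let $\rho$ be the law of $(\xi,\theta,z)$. It satisfies (R1) by Condition \ref{c:cc}(c).

On $\{\theta<\infty\}$, property (\ref{e:skor}) gives $y\in\{\xi_{\theta-},\xi_\theta\}\subseteq\bX$. We must show that $y=\xi_\theta$. Put $\xi'_t:=\xi_t$ for $t<\theta$ and $\xi'_t:=y$ for $t\ge\theta$. By (\ref{e:skor}), for all but countably many $t$,
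\[
\xi^n_{t\wedge\theta_n}\to\xi'_t,\qquad\xi^n_{\theta_n+t}\to\xi_{\theta+t}.
\]
Let $\Psi,\Phi\in\cC$. Let $\chi$ be continuous on $[0,\infty]\times\bZ\times\bar\bX$ and vanish when its first argument is large. By (R2),
\[
E\Big[\chi(\theta_n,z_n,y_n)\,\Psi(\xi^n_{\cdot\wedge\theta_n})\big(\Phi(\xi^n_{\theta_n+\cdot})-P_{y_n}\Phi\big)\Big]=0.
\]
Dominated convergence and Condition \ref{c:cc}(c) yield
\[
E\Big[\chi(\theta,z,y)\,\Psi(\xi')\big(\Phi(\xi_{\theta+\cdot})-P_y\Phi\big)\Big]=0.
\]
By the monotone class theorem, on $\{\theta<\infty\}$ the conditional law of $\xi_{\theta+\cdot}$ given $(\xi',\theta,z,y)$ is $P_y$. Under $P_y$ the path starts at $y$. Hence $\xi_\theta=y$ and $\xi'=\xi_{\cdot\wedge\theta}$ almost surely on $\{\theta<\infty\}$, and (R2) holds for $\rho$.

By Fatou's lemma, $\liminf_n|C^I(y_n,a_n)+u_n|<\infty$ almost surely on $\{\theta<\infty\}$. On this event $u$ is therefore finite, and $a\in\bA$ by Condition \ref{c:cc}(a). Then $(l(y_n,a_n),u_n)\to(l(\xi_\theta,a),u)$, and the limit belongs to every $G'_m$. So $\rho$ is a $G'$-scheme.

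Finally, $\xi^n_t\to\xi_t$ in $\bX$ for almost all $t$. Condition \ref{c:cc}(d) and Fatou's lemma, first in $t$ and then in the expectation, give $\val(\rho)\le\liminf_n\val(\rho_n)\le v$ in each component.
\end{proof}

\begin{lemma}\label{l:paste}
Let $\rho$ be a $G$-scheme at $x$ with a finite value.
\begin{itemize}
\item[(a)] Let $\sigma$ be a $(\cG_t)$-stopping time with $\sigma\le\theta$ on $\{\sigma<\infty\}$. On this event put
\[
\Xi:=\int_\sigma^\theta C^g(\xi_t)\,dt+\II\{\theta<\infty\}\big(C^I(\xi_\theta,a)+u\big),
\]
and put $\Xi:=0$ elsewhere. Then $E^\rho[\Xi|\cG_\sigma]\in K(\xi_\sigma)$ almost surely on $\{\sigma<\infty\}$.
\item[(b)] Let $r$ be a measurable function of $(\xi_\theta,a,u)$ such that $r\in K(\xi_\theta)$ almost surely on $\{\theta<\infty\}$. If the vector $E^\rho[\int_0^\theta C^g(\xi_t)\,dt+\II\{\theta<\infty\}r]$ is finite, then it belongs to $K(x)$.
\end{itemize}
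\end{lemma}

\begin{proof}
(a) On $\{\sigma<\infty\}$ let $\rho^\omega$ be a regular conditional law of $(\xi_{\sigma+\cdot},\theta-\sigma,a,u)$ given $\cG_\sigma$. By Lemma \ref{l:markov}, it almost surely satisfies (R1) at the point $\xi_\sigma(\omega)$.

Let $H\in\cG_\sigma$ with $H\subseteq\{\sigma<\infty\}$, and let $\Psi$ be bounded and measurable. Since $\sigma\le\theta$ on $H$, the variable
\[
\II_H\,\II\{\theta<\infty\}\,\Psi\big(\xi_{(\sigma+\cdot)\wedge\theta},\,\theta-\sigma,\,(a,u)\big)
\]
is $\cG_\theta$-measurable. Lemma \ref{l:markov}, applied at $\theta$, shows that each identity (\ref{e:R2}) with bounded test functions holds for $\rho^\omega$ almost surely. Countably many of them suffice, so $\rho^\omega$ is almost surely a rule. It inherits the support property in Definition \ref{d:scheme}, and its value is the finite vector $E^\rho[\Xi|\cG_\sigma](\omega)$. Now use $TG=G$.

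(b) By Lemma \ref{l:G}(b) and the Arsenin--Kunugui theorem, there is a measurable map $(y,v)\mapsto\rho_{y,v}$ on $G$ with $(y,v,\rho_{y,v})\in\Sigma$. Sample $(\xi,\theta,z)$ from $\rho$. If $\theta=\infty$, keep this triple. Otherwise sample $(\xi',\theta',z')$ from $\rho_{\xi_\theta,r}$ and form the triple $(\tilde\xi,\theta+\theta',z')$, where $\tilde\xi_t:=\xi_t$ for $t<\theta$ and $\tilde\xi_t:=\xi'_{t-\theta}$ for $t\ge\theta$.

Given $(\xi_{\cdot\wedge\theta},\theta,z)$ with $\theta<\infty$, both $\xi'$ and $\xi_{\theta+\cdot}$ have the law $P_{\xi_\theta}$. So the new path has the law $P_x$, which is (R1). If we condition also on $(\xi'_{\cdot\wedge\theta'},\theta',z')$ with $\theta'<\infty$, then the path after $\theta+\theta'$ has the law $P_{\xi'_{\theta'}}$. This gives (R2) by the tower property.

The law of the new triple is thus a $G$-scheme at $x$. Since $\val(\rho_{\xi_\theta,r})\le r$, its value does not exceed the vector in the statement. The claim follows from $TG=G$.
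\end{proof}

\begin{thebibliography}{99}

\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, \textit{Econometrica} 58 (1990), 1041--1063.

\bibitem{AKKK} S.~Ankirchner, N.~Kazi-Tani, M.~Klein and T.~Kruse, Stopping with expectation constraints: 3 points suffice, \textit{Electron. J. Probab.} 24 (2019).

\bibitem{BC} J.R.~Baxter and R.V.~Chacon, Compactness of stopping times, \textit{Z. Wahrsch. Verw. Gebiete} 40 (1977), 169--181.

\bibitem{BY} E.~Bayraktar and S.~Yao, Stochastic control/stopping problem with expectation constraints, arXiv:2305.18664.

\bibitem{Christensen} S.~Christensen, On the solution of general impulse control problems using superharmonic functions, \textit{Stochastic Process. Appl.} 124 (2014), 709--729.

\bibitem{DM} C.~Dellacherie and P.-A.~Meyer, \textit{Probabilities and Potential}, North-Holland, 1978.

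\bibitem{DHP} F.~Dufour, M.~Horiguchi and A.~Piunovskiy, The expected total cost criterion for Markov decision processes under constraints: a convex analytic approach, \textit{Adv. Appl. Probab.} 44 (2012), 774--793.

\bibitem{DP} F.~Dufour and A.~Piunovskiy, Impulsive control for continuous-time Markov decision processes: a linear programming approach, \textit{Appl. Math. Optim.} 74 (2016), 129--161.

\bibitem{DPR} F.~Dufour and T.~Prieto-Rumeau, On the Feinberg--Piunovskiy theorem and its extension to chattering policies, arXiv:2510.04808.

\bibitem{ENJ} N.~El~Karoui, D.~Huu~Nguyen and M.~Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \textit{Stochastics} 20 (1987), 169--219.

\bibitem{EK} S.N.~Ethier and T.G.~Kurtz, \textit{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FS} E.A.~Feinberg and A.~Shwartz, Constrained discounted dynamic programming, \textit{Math. Oper. Res.} 21 (1996), 922--945.

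\bibitem{FoSt} J.~F\"oldes and D.~Stacy, Stochastic extinction, an average Lyapunov function approach, arXiv:2407.19606.

\bibitem{GH} M.~Gradinaru and T.~Haugomat, Locally Feller processes and martingale local problems, arXiv:1706.04880.

\bibitem{Kall} O.~Kallenberg, \textit{Foundations of Modern Probability}, 2nd ed., Springer, 2002.

\bibitem{Kechris} A.S.~Kechris, \textit{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KS} T.G.~Kurtz and R.H.~Stockbridge, Linear programming formulations of singular stochastic control problems: time-homogeneous problems, arXiv:1707.09209.

\bibitem{Meyer} P.-A.~Meyer, Convergence faible et compacit\'e des temps d'arr\^et d'apr\`es Baxter et Chacon, in \textit{S\'eminaire de Probabilit\'es XII}, Lecture Notes in Math. 649, Springer, 1978, 411--423.

\bibitem{PalStet} J.~Palczewski and \L.~Stettner, Impulse control maximising average cost per unit time: a non-uniformly ergodic case, arXiv:1606.08731.

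\bibitem{PPTZ} A.~Piunovskiy, A.~Plakhov, D.F.M.~Torres and Y.~Zhang, Optimal impulse control of dynamical systems, \textit{SIAM J. Control Optim.} 57 (2019), 2720--2752.

\bibitem{PZ} A.~Piunovskiy and Y.~Zhang, Linear programming approach to optimal impulse control problems with functional constraints, \textit{J. Math. Anal. Appl.} 496 (2021), 124817; arXiv:1910.01098.

\bibitem{PZagg} A.~Piunovskiy and Y.~Zhang, Aggregated occupation measures and linear programming approach to constrained impulse control problems, \textit{J. Math. Anal. Appl.} 499 (2021), 125070.

\bibitem{PZjump} A.~Piunovskiy and Y.~Zhang, Gradual-impulsive control for continuous-time Markov decision processes with total undiscounted costs and constraints: linear programming approach via a reduction method, arXiv:2112.02674.

\bibitem{PZext} A.~Piunovskiy and Y.~Zhang, Extreme occupation measures in Markov decision processes with an absorbing state, \textit{SIAM J. Control Optim.} 62 (2024), 65--90. Theorem numbers refer to arXiv:2307.03158.

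\bibitem{PZdual} A.~Piunovskiy and Y.~Zhang, Primal-dual programs for the constrained optimal impulse control: discounted model, arXiv:2504.18387.

\bibitem{Robin} M.~Robin, \textit{Contr\^ole impulsionnel des processus de Markov}, Th\`ese, Universit\'e Paris IX, 1978.

\bibitem{Rock} R.T.~Rockafellar, \textit{Convex Analysis}, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
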